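\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Dependence of minimax risk on covariate design in link regression\\
with inner-product and distance similarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the covariate design can change the pointwise minimax rate of link regression when the mean outcome is an unknown $\beta$-smooth function of the inner product of two node covariates in dimension $d\ge2$. With $n$ nodes, all well-spaced fixed designs share the random-design rate $n^{-4\beta/(2\beta+1)}$ if and only if $\beta\ge d/2$. For $\beta<d/2$, their rates fill exactly the range from $n^{-2d/(d+1)}$ to $n^{-4\beta/(d+1)}$.
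\end{abstract}

\section{Introduction}

Link regression predicts an outcome attached to a pair of nodes from the covariates of the two nodes. Okuno and Yano (2023) studied it for $n$ nodes with $d$-dimensional covariates, assuming only that the mean outcome is $\beta$-H\"older with $\beta\le1$. Their variance bounds for an oversmoothed kernel estimate differ between nearly equispaced covariates (fixed design) and i.i.d.\ covariates (random design). The difference vanishes at the optimal bandwidth, and the minimax risk has order $n^{-2\beta/(\beta+d)}$ in both designs. In similarity learning, however, the mean outcome usually has more structure. It is modelled as a function of an inner product (Baldin and Berthet, 2018; Okuno et al., 2019; De Castro et al., 2019) or of a distance (Hoff et al., 2002; Kulis, 2012). The numerical example $f(x,x')=xx'$ of Okuno and Yano is itself of this form.

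This paper asks whether the design remains irrelevant to the minimax rate once such structure is used. For the inner product, we show that it does so exactly when $\beta\ge d/2$. Below this threshold, fixed designs that satisfy the spacing condition of Okuno and Yano, and have the same limiting density as the random design, can be polynomially worse or polynomially better than it. We find every rate that occurs; see Table~\ref{tab}. The effect is not confined to unusual designs: on the regular grid, the curse of dimensionality returns when $\beta<(d-1)/2$. We also show that a random perturbation of size $n^{-2/(d+1)}$, far below the node spacing $n^{-1/d}$, restores the random-design rate, and that no smaller order does so for all designs. The bounds on the range and the sufficiency of the perturbation hold for a general class of similarities that includes the Euclidean distance.

\begin{table}[ht]
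\centering
\begin{tabular}{llcc}
\toprule
Mean outcome & Design & Minimax risk & $d=7,\ \beta=1$\\
\midrule
$f(x,x')$ (Okuno and Yano) & fixed or random & $n^{-2\beta/(\beta+d)}$ & $n^{-1/4}$\\
\midrule
$g(\ip{x}{x'})$ & worst fixed & $n^{-4\beta/(d+1)}$ & $n^{-1/2}$\\
 & regular grid, typical query & $n^{-4\beta/d}$ & $n^{-4/7}$\\
 & random & $n^{-4\beta/(2\beta+1)}$ & $n^{-4/3}$\\
 & best fixed & $n^{-2d/(d+1)}$ & $n^{-7/4}$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax squared error at a query for $\beta\le(d-1)/2$ (and $\beta\le1$ in the first row).}
\label{tab}
\end{table}

In ordinary nonparametric regression, equispaced and i.i.d.\ covariates give the same pointwise rate (Tsybakov, 2009). The rate changes when the design density degenerates (Ga\"iffas, 2005), which does not happen here. The two designs are known to give different rates for the noise variance (Wang et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026), because random covariates contain unusually close pairs. The mechanism in this paper is different. What matters is how the $\binom n2$ similarities generated by only $n$ points can be distributed on the line. This is a question of incidence geometry, and our counting bounds use a Fourier method that goes back to Falconer (1985).

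\subsection{Notations}
Let $d\ge2$ and $\X=[0,1]^d$. The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. We write $|A|$ for the cardinality of a finite set and for the Lebesgue measure of an interval or a cube. Positive constants $c,C$ may change from line to line. They may depend on the parameters in the conditions below, on the query and on the design sequence, but not on $n$, the bandwidth or the unknown function. We write $a_n\lesssim b_n$ for $a_n\le Cb_n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. All statements are for sufficiently large $n$.

\section{Link regression through a similarity score}

Given covariates $X_1,\dots,X_n$, we observe independent outcomes $Y_{ij}$, $1\le i<j\le n$, with means $f(X_i,X_j)$, where
\[
f(z,z')=g(s(z,z')).
\]
The \emph{score} $s:\R^d\times\R^d\to\R$ is known, symmetric and infinitely differentiable, and $g:\R\to\R$ is unknown. The target is $f(x,x')=g(t)$ at a query $(x,x')$ in the interior of $\X^2$, where $t:=s(x,x')$. Put
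\[
S_{ij}:=s(X_i,X_j),\qquad N(J):=|\{(i,j):i<j,\ S_{ij}\in J\}|\quad(J\subset\R).
\]

For a smoothness $\beta>0$, let $k:=\lceil\beta\rceil-1$. Given a bandwidth $h$, partition $[t-h,t+h]$ into consecutive intervals $J_0,\dots,J_{2k}$ of equal length, and define the local polynomial fit
\begin{equation}\label{eq:fit}
\widehat P_h:=\mathop{\rm argmin}_{\deg P\le k}\ \sum_{l=0}^{2k}\frac1{N(J_l)}\sum_{i<j:\,S_{ij}\in J_l}\{Y_{ij}-P(S_{ij})\}^2,
\end{equation}
with $\widehat P_h:=0$ if some $N(J_l)$ is zero. The estimate $\widehat f_{n,h}(x,x')$ is $\widehat P_h(t)$ truncated to $[-L,L]$, where $L$ is the bound on $g$ given below. For $\beta\le1$, the fit is the boxcar kernel smoother applied to the scores. Two scales govern the results:
\[
h_n:=n^{-2/(2\beta+1)},\qquad \delta_n:=n^{-2/(d+1)}.
\]
Note that $\delta_n\le h_n$ if and only if $\beta\ge d/2$.

\subsection{Theoretical result}

We impose the following conditions on the link function, the score and the covariates.

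\begin{condition}\label{c:link}
The following hold:
\begin{enumerate}
\item[(a)] $g$ belongs to the class $\G(\beta,L)$ of $k$ times differentiable functions with $|g|\le L$ and $|g^{(k)}(u)-g^{(k)}(u')|\le L|u-u'|^{\beta-k}$ for all $u,u'\in\R$;
\item[(b)] $\Var[Y_{ij}\mid X_1,\dots,X_n]\le\tau$ for some $\tau>0$.
\end{enumerate}
\end{condition}

\begin{condition}\label{c:score}
The determinant
\[
\Delta(z,z'):=\det\begin{pmatrix}\nabla_z\nabla_{z'}^\top s&\nabla_zs\\ \nabla_{z'}^\top s&s-t\end{pmatrix}
\]
does not vanish on $\Sigma:=\{(z,z')\in\X^2:s(z,z')=t\}$.
\end{condition}

\begin{condition}\label{c:design}
For a distribution $\mu$ on $\X$ with a continuous positive density $m$, one of the following holds:
\begin{enumerate}
\item[(a)] (fixed design) the covariates form a deterministic triangular array in $\X$ whose empirical distribution converges weakly to $\mu$, and for some $c_X,C_X>0$,
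\[
c_Xn^{-1/d}\le\min_{j\ne i}\|X_i-X_j\|\le C_Xn^{-1/d}\qquad\text{for all }i;
\]
\item[(b)] (random design) the covariates are i.i.d.\ from $\mu$.
\end{enumerate}
\end{condition}

Condition~\ref{c:score} is the rotational curvature condition of Phong and Stein (see Stein, 1993, Chapter~XI). For the inner product, $\Delta=-t$ on $\Sigma$, so the condition holds at every query. For the squared distance $\|z-z'\|^2$, we have $\Delta=(-2)^{d+1}t$ on $\Sigma$, so it holds whenever $x\ne x'$. The inequalities in Condition~\ref{c:design}~(a) are those of Okuno and Yano (2023). Weak convergence is added so that the designs being compared have the same limiting density.

We first bound the risk of the smoother. All proofs are in Supplement~\ref{s:proofs}.

\begin{theorem}\label{t:smoother}
Assume Conditions~\ref{c:link} and~\ref{c:score}. There exist $C_0,h_0,C>0$ such that
\[
\sup_{g\in\G(\beta,L)}\E|\widehat f_{n,h}(x,x')-f(x,x')|^2\le C\{h^{2\beta}+(n^2h)^{-1}\}
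\]
for $C_0\delta_n\le h\le h_0$ under Condition~\ref{c:design}~(a), and for $h_n\le h\le h_0$ under Condition~\ref{c:design}~(b).
\end{theorem}

Thus every fixed design supplies as many scores as $\binom n2$ independent pairs would, down to the resolution $\delta_n$. To see what happens below it, let the errors $Y_{ij}-f(X_i,X_j)$ be standard normal given the covariates, and consider the minimax risk over all estimators,
\[
R_n(t):=\inf_{\widehat f}\sup_{g\in\G(\beta,L)}\E|\widehat f-g(t)|^2 .
\]
The upper bounds below use only Condition~\ref{c:link}~(b) in place of normality.

\begin{theorem}\label{t:range}
Assume Condition~\ref{c:score}. Under Condition~\ref{c:design}~(b), $R_n(t)\asymp n^{-4\beta/(2\beta+1)}$. Under Condition~\ref{c:design}~(a),
\[
\begin{cases}
R_n(t)\asymp n^{-4\beta/(2\beta+1)}&\text{if }\beta\ge d/2,\\[2pt]
n^{-2d/(d+1)}\lesssim R_n(t)\lesssim n^{-4\beta/(d+1)}&\text{if }\beta<d/2.
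\end{cases}
\]
\end{theorem}

For $\beta<d/2$, the random-design rate lies strictly between the two bounds. Our main result is that, for the inner product, both bounds and all intermediate rates occur.

\begin{theorem}\label{t:sharp}
Let $s$ be the inner product and $\beta<d/2$. Fix any query and any $\mu$ as in Condition~\ref{c:design}. For every sequence $\gamma_n$ with
\[
n^{-2d/(d+1)}\le\gamma_n\le n^{-4\beta/(d+1)},
\]
there exists a design satisfying Condition~\ref{c:design}~(a) for which $R_n(t)\asymp\gamma_n$.
\end{theorem}

The designs are built from the points $\sqrt t\,a/q$, where $a$ is an integer vector and $q\lesssim n^{1/(d+1)}$ is a positive integer. About $n^2\delta_n$ of their scores equal $t$ exactly, and all the others stay at distance $\gtrsim\delta_n$ from $t$. This gives the best rate. Shrinking the same design by a factor $1-O(\delta_n)$ moves $t$ into the gap and produces every other rate. In particular, corresponding nodes of the best and the worst design are only $o(n^{-1/d})$ apart. A single design also has the worst rate, up to a logarithmic factor, at a dense set of queries (Supplement~\ref{s:sharp}).

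On the regular grid the loss is slightly smaller, but it affects a positive fraction of the values of $t$.

\begin{theorem}\label{t:grid}
Let the covariates be the $n=(M+1)^d$ points of $\{0,1/M,\dots,1\}^d$, let $s$ be the inner product or the squared distance, and let $I\subset(0,1)$ be a closed interval of positive length. Then
\[
R_n(t)\ge c\{n^{-4\beta/(2\beta+1)}+n^{-4\beta/d}\}
\]
for all $t$ in a set $I_n\subset I$ of measure at least $|I|/3$. The reverse inequality, with another constant, holds for all $t\in I$ if $s$ is the inner product, or if $s$ is the squared distance and $d\ge4$.
\end{theorem}

The last theorem gives the amount of randomness that removes the dependence on the design.

\begin{theorem}\label{t:jitter}
Assume Condition~\ref{c:score}, and let $\{x_i\}$ satisfy Condition~\ref{c:design}~(a). Let the covariates be $X_i=x_i+\epsilon_nU_i$, where the $U_i$ are independent and uniform on the unit ball and $\epsilon_n\to0$.
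\begin{enumerate}
\item[(a)] There exists $C_1>0$ such that $\epsilon_n\ge C_1\delta_n$ implies $R_n(t)\asymp n^{-4\beta/(2\beta+1)}$.
\item[(b)] For the inner product, there exist such an array $\{x_i\}$ and $c>0$ for which $\epsilon_n\le c\delta_n$ implies $R_n(t)\gtrsim n^{-4\beta/(d+1)}$.
\end{enumerate}
\end{theorem}

The exponent $2/(d+1)$ is familiar from Fourier-analytic incidence bounds (Iosevich et al., 2009; Eswarathasan et al., 2011). The sharpness example of Iosevich and Senger (2016) is a strongly anisotropic lattice, which violates Condition~\ref{c:design}~(a). Supplement~\ref{s:compare} describes what is taken from this literature and what is added.

\section{Conclusion}

When the mean outcome is a function of the inner product, the covariate design changes the minimax rate of link regression exactly when $\beta<d/2$, and we have identified all the rates that fixed designs can produce. Two related questions are not settled here. One is the exact threshold for the Euclidean distance. The other is the threshold for designs that are also required to have covering radius $O(n^{-1/d})$, a property that the designs of Theorem~\ref{t:sharp} lack. In both cases our results place the threshold between $(d-1)/2$ and $d/2$.

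\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Baldin, N., Berthet, Q., 2018. Optimal link prediction with matrix logistic regression. arXiv:1803.07054.
\item Beresnevich, V., Dickinson, D., Velani, S., 2006. Measure theoretic laws for lim sup sets. Mem. Amer. Math. Soc. 179.
\item Brass, P., Knauer, C., 2003. On counting point-hyperplane incidences. Comput. Geom. 25.
\item Cohen, A., Pohoata, C., Zakharov, D., 2025. Lower bounds for incidences. Invent. Math. 240.
\item De Castro, Y., Lacour, C., Pham Ngoc, T.M., 2019. Adaptive estimation of nonparametric geometric graphs. Math. Stat. Learn. 2.
\item Eswarathasan, S., Iosevich, A., Taylor, K., 2011. Fourier integral operators, fractal sets, and the regular value theorem. Adv. Math. 228.
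\item Falconer, K.J., 1985. On the Hausdorff dimensions of distance sets. Mathematika 32.
\item Ga\"iffas, S., 2005. Convergence rates for pointwise curve estimation with a degenerate design. Math. Methods Statist. 14.
\item Graham, B.S., Niu, F., Powell, J.L., 2021. Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.
\item Greenleaf, A., Iosevich, A., Taylor, K., 2021. Configuration sets with nonempty interior. J. Geom. Anal. 31.
\item Guth, L., Solomon, N., Wang, H., 2019. Incidence estimates for well spaced tubes. Geom. Funct. Anal. 29.
\item Hoff, P.D., Raftery, A.E., Handcock, M.S., 2002. Latent space approaches to social network analysis. J. Amer. Statist. Assoc. 97.
\item H\"ormander, L., 1973. Oscillatory integrals and multipliers on $FL^p$. Ark. Mat. 11.
\item Iosevich, A., Jorati, H., {\L}aba, I., 2009. Geometric incidence theorems via Fourier analysis. Trans. Amer. Math. Soc. 361.
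\item Iosevich, A., Senger, S., 2016. Sharpness of Falconer's $(d+1)/2$ estimate. Ann. Acad. Sci. Fenn. Math. 41.
\item Kulis, B., 2012. Metric learning: a survey. Found. Trends Mach. Learn. 5.
\item Mattila, P., Sj\"olin, P., 1999. Regularity of distance measures and sets. Math. Nachr. 204.
\item Okuno, A., Kim, G., Shimodaira, H., 2019. Graph embedding with shifted inner product similarity and its improved approximation capability. Proc. AISTATS.
\item Okuno, A., Yano, K., 2023. Dependence of variance on covariate design in nonparametric link regression. Statist. Probab. Lett. 193. arXiv:2012.13106.
\item Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48.
\item Stein, E.M., 1993. Harmonic Analysis. Princeton University Press.
\item Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.
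\item Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36.
\end{list}}

\clearpage
\appendix
\noindent{\Large\textbf{Supplementary material}}

\medskip
\noindent Supplement~\ref{s:compare} compares the results with the closest earlier work, and Supplement~\ref{s:proofs} contains the proofs.

\section{Comparison to earlier work}\label{s:compare}

\begin{enumerate}
\item \textbf{Link regression.} In Okuno and Yano (2023), the design acts at large bandwidths and on one estimator. Here it acts at small bandwidths and on the minimax risk. For $\beta\le1$ our model is a submodel of theirs, and even the slowest rate in Theorem~\ref{t:range} is faster than $n^{-2\beta/(\beta+d)}$. Graham et al. (2021) treat the random design with unobserved node effects, which are absent here.

\item \textbf{Counting scores.} Lemmas~\ref{l:piece} and~\ref{l:fixed} are discrete forms of known estimates for measures of dimension above $(d+1)/2$. These are due to Falconer (1985) and Mattila and Sj\"olin (1999) for the distance, and to Eswarathasan et al. (2011) and Greenleaf et al. (2021) for general scores. Upper bounds for finite sets are in Iosevich et al. (2009). Splitting into high and low frequencies is also the method of Guth et al. (2019) and, for lower bounds, of Cohen et al. (2025). We claim no novelty for the method, and include a proof of the exact statement that we need.

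\item \textbf{Extremal designs.} Lattice and rational points are a classical source of many incidences (Brass and Knauer, 2003; Guth et al., 2019). Iosevich and Senger (2016), following Valtr, use a lattice whose nearest points are $n^{-2/(d+1)}$ apart. Lemma~\ref{l:rational} shows that the extreme atom and the extreme gap both survive under $n^{-1/d}$ spacing and a prescribed limiting density. Its covering step is a standard argument of metric Diophantine approximation (Beresnevich et al., 2006). To our knowledge, this lemma and the statistical results in Theorems~\ref{t:range}--\ref{t:jitter} for non-i.i.d.\ designs are new.
\end{enumerate}

\section{Proofs of main results}\label{s:proofs}

By Condition~\ref{c:score}, neither $\nabla_zs$ nor $\nabla_{z'}s$ vanishes on the compact set $\Sigma$. Fix a bounded open set $\mathcal V\supset\Sigma$ in $\R^{2d}$ and $\lambda\in(0,1)$ such that
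\begin{equation}\label{eq:V}
\Delta\ne0\quad\text{and}\quad\lambda\le\|\nabla_zs\|,\ \|\nabla_{z'}s\|\le1/\lambda\qquad\text{on the closure of }\mathcal V.
\end{equation}
By compactness, any given neighbourhood of $\Sigma$ contains all points of $\X^2$ at which $|s-t|$ is small enough. We write $X$ for $(X_1,\dots,X_n)$. We also fix a smooth even function $\phi:\R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$.

\subsection{Supporting lemmas}

Lemmas~\ref{l:poly} and~\ref{l:two} are standard, and reduce risk bounds to counts of scores. Lemmas~\ref{l:horm}--\ref{l:fixed} give the counts in fixed designs, and Lemma~\ref{l:indep} gives them for independent covariates. Lemma~\ref{l:rational} constructs the extremal design.

\begin{lemma}\label{l:poly}
Assume Condition~\ref{c:link} and $\nu:=\min_lN(J_l)\ge1$. Let $T$ be the Taylor polynomial of degree $k$ of $g$ at any point of $[t-h,t+h]$, and let $\overline P:=\E[\widehat P_h\mid X]$. For $|u-t|\le h$,
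\[
|(\overline P-T)(u)|+h|(\overline P-T)'(u)|\le Ch^\beta,\qquad\Var[\widehat P_h(u)\mid X]\le C/\nu,
\]
where $C$ depends only on $\beta,L,\tau$. In particular, $\E[|\widehat f_{n,h}(x,x')-g(t)|^2\mid X]\le C(h^{2\beta}+1/\nu)$.
\end{lemma}

\begin{proof}
Let $b(u):=(\{(u-t)/h\}^l)_{l=0}^k$ and $\Gamma:=\sum_lN(J_l)^{-1}\sum_{S_{ij}\in J_l}b(S_{ij})b(S_{ij})^\top$. Any points $u_l\in J_{2l}$, $l=0,\dots,k$, are at least $2h/(2k+1)$ apart. Lagrange interpolation therefore shows that the smallest eigenvalue of $\sum_lb(u_l)b(u_l)^\top$ is at least $c(k)>0$. Averaging over all choices of the $u_l$ among the scores gives the same bound for $\Gamma$. Hence $\widehat P_h(u)=\sum W_{ij}(u)Y_{ij}$, summed over the scores in $[t-h,t+h]$, where for $S_{ij}\in J_l$,
\[
W_{ij}(u)=\frac{b(u)^\top\Gamma^{-1}b(S_{ij})}{N(J_l)},\qquad|W_{ij}(u)|+h|W_{ij}'(u)|\le\frac C{N(J_l)}.
\]
This proves the variance bound. The fit reproduces polynomials of degree $k$, so $\overline P-T=\sum W_{ij}\,(g-T)(S_{ij})$, and $|(g-T)(S_{ij})|\le L(2h)^\beta$. This proves the first bound. For the last claim, expand $g$ at $t$ and note that truncation does not increase the error.
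\end{proof}

\begin{lemma}\label{l:two}
The following hold for any design.
\begin{enumerate}
\item[(a)] If $g_1\in\G(\beta,L)$ and $\E\sum_{i<j}g_1(S_{ij})^2\le1$, then $R_n(t)\ge g_1(t)^2/16$.
\item[(b)] If $0<w\le1$ and $w^{2\beta}\,\E N([t-w,t+w])\le A$, then $R_n(t)\ge c(\beta,L,A)\,w^{2\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the Kullback--Leibler divergence between the laws of the data under $g_1$ and under $g=0$ is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the two laws, any estimator therefore errs by at least $|g_1(t)|/2$ with probability at least $1/4$. For (b), take $g_1(u)=cw^\beta\phi((u-t)/w)$ with $c$ small.
\end{proof}

We use the following theorem on oscillatory integrals.

\begin{lemma}[H\"ormander, 1973; see also Stein, 1993, Chapter IX]\label{l:horm}
Let $\Phi$ be a smooth real function on $\R^D\times\R^D$ with $\det\nabla_y\nabla_{y'}^\top\Phi\ne0$ on a compact set $\mathcal K$. There exist $C$ and $\ell$ such that
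\[
\left|\iint e^{\ii\Lambda\Phi(y,y')}A(y,y')F(y)F'(y')\,\diff y\,\diff y'\right|\le C\|A\|_{C^\ell}\,\Lambda^{-D/2}\|F\|_2\|F'\|_2
\]
for all $\Lambda\ge1$, all smooth $A$ supported in $\mathcal K$, and all $F,F'\in L^2(\R^D)$.
\end{lemma}

The theorem is often stated for one fixed $A$. The form above then follows from the uniform boundedness principle, since the integral is linear in $A$.

For a smooth $\chi:\R^{2d}\to[0,1]$ with compact support in $\mathcal V$, define
\[
\varphi_n(\xi):=\frac1{n^2}\sum_{i,j=1}^n\chi(X_i,X_j)e^{\ii\xi(S_{ij}-t)}.
\]

\begin{lemma}\label{l:piece}
Assume Conditions~\ref{c:score} and~\ref{c:design}~(a). There exist $C$ and $\ell$ such that, for all $\Lambda\ge1$ and all smooth $w$ supported in $[1/2,2]$,
\[
\left|\Lambda\int w(\xi)\varphi_n(\Lambda\xi)\,\diff\xi\right|\le C\|w\|_{C^\ell}\left\{\Lambda^{-(d-1)/2}+\frac{\Lambda^{(d+1)/2}}n\right\}.
\]
\end{lemma}

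\begin{proof}
Take a smooth $\omega$ supported in $[1,2]$ with integral one. The substitution $\xi=ab$ gives
\begin{equation}\label{eq:lift}
n^2\int w(\xi)\varphi_n(\Lambda\xi)\,\diff\xi=\sum_{i,j}\iint b\,\omega(b)w(ab)\chi(X_i,X_j)e^{\ii\Lambda\Phi(X_i,a;X_j,b)}\,\diff a\,\diff b,
\end{equation}
where $\Phi(z,a;z',b):=ab\{s(z,z')-t\}$, $a\in[1/4,2]$ and $b\in[1,2]$. The mixed Hessian of $\Phi$ with respect to $(z,a)$ and $(z',b)$ has determinant $(ab)^d\Delta(z,z')$, which is nonzero by \eqref{eq:V}.

We next replace the sums by integrals. Apply the identity $F(0)=\int_0^1\{F(v)+(v-1)F'(v)\}\diff v$ in each coordinate, at scale $1/\Lambda$. For smooth $F$ on $\R^d$, this gives
\[
\sum_iF(X_i)=\sum_{\alpha\in\{0,1\}^d}\int E_\alpha(z)\,\Lambda^{-|\alpha|}\partial^\alpha F(z)\,\diff z,\qquad E_\alpha(z):=\Lambda^d\sum_ie_\alpha(\Lambda(z-X_i)),
\]
where $e_\alpha(v):=\prod_l(v_l-1)^{\alpha_l}$ on $[0,1]^d$ and $e_\alpha:=0$ elsewhere. By the spacing condition, a cube of side $1/\Lambda$ contains at most $C(1+n\Lambda^{-d})$ covariates. Therefore
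\[
\|E_\alpha\|_2^2\le\|E_\alpha\|_1\|E_\alpha\|_\infty\le Cn(\Lambda^d+n).
\]
Use this representation for both sums in \eqref{eq:lift}. The function $\Lambda^{-|\alpha|-|\alpha'|}\partial_z^\alpha\partial_{z'}^{\alpha'}(\chi e^{\ii\Lambda\Phi})$ equals $e^{\ii\Lambda\Phi}$ times a polynomial in $1/\Lambda$, whose coefficients are fixed smooth functions vanishing outside the support of $\chi$. So Lemma~\ref{l:horm}, with $D=d+1$, applies to each of the $4^d$ terms. It bounds \eqref{eq:lift} by $C\|w\|_{C^\ell}\Lambda^{-(d+1)/2}n(\Lambda^d+n)$. Multiplying by $\Lambda/n^2$ proves the lemma.
\end{proof}

\begin{lemma}\label{l:fixed}
Assume Conditions~\ref{c:score} and~\ref{c:design}~(a).
\begin{enumerate}
\item[(a)] For all $h>0$, $N([t-h,t+h])\le Cn^2(h+\delta_n)$.
\item[(b)] For each interval $J\subset[-1,1]$ of positive length, there exist $c,C_0,h_0>0$ such that $N(t+hJ)\ge cn^2h$ whenever $C_0\delta_n\le h\le h_0$.
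\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi\ge0$ be smooth with compact support, and let $\widehat\psi(\xi):=(2\pi)^{-1}\int\psi(v)e^{-\ii\xi v}\diff v$. By Fourier inversion,
\[
A_n(h):=\frac1{n^2h}\sum_{i,j}\chi(X_i,X_j)\,\psi\Big(\frac{S_{ij}-t}h\Big)=\int\widehat\psi(h\xi)\varphi_n(\xi)\,\diff\xi .
\]
Put $\theta(\xi):=\phi(\xi/2)$. For $\Lambda_0\ge1$, insert the decomposition
\[
1=\theta(\xi/\Lambda_0)+\sum_{\Lambda=2\Lambda_0,4\Lambda_0,\dots}\{\theta(\xi/\Lambda)-\theta(2\xi/\Lambda)\}.
\]
The part $\xi>0$ of the term indexed by $\Lambda$ has the form in Lemma~\ref{l:piece}, with $w(\xi)=\{\theta(\xi)-\theta(2\xi)\}\widehat\psi(h\Lambda\xi)$ for $\xi>0$. The part $\xi<0$ is its complex conjugate. Since $\widehat\psi$ is a Schwartz function, $\|w\|_{C^\ell}\le C\min\{1,(h\Lambda)^{-d}\}$. The resulting geometric series converge because $d\ge2$, and we get
\begin{equation}\label{eq:highlow}
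\left|A_n(h)-\int\theta(\xi/\Lambda_0)\widehat\psi(h\xi)\varphi_n(\xi)\,\diff\xi\right|\le C\left\{\Lambda_0^{-(d-1)/2}+(\delta_n/h)^{(d+1)/2}\right\},
\end{equation}
where $C$ does not depend on $\Lambda_0$.

(a) Take $\chi=1$ near $\Sigma$, $\psi=\theta$ and $\Lambda_0=1$. For a small constant $h_0$ and $\delta_n\le h\le h_0$, we have $N([t-h,t+h])\le n^2hA_n(h)$. Moreover $A_n(h)\le C$, by \eqref{eq:highlow} and $|\varphi_n|\le1$. The case $h<\delta_n$ follows by monotonicity, and the case $h>h_0$ is trivial.

(b) Take $\psi$ supported in $J$ with integral one. Take $\chi$ with $\chi(x,x')=1$, supported in a neighbourhood of $(x,x')$ inside $\X^2$ on which $s$ can serve as one of the coordinates. The image of the measure $\chi(z,z')m(z)m(z')\diff z\,\diff z'$ under $s-t$ then has a continuous, compactly supported density $p$ with $p(0)>0$. By weak convergence, $\varphi_n(\xi)\to\varphi(\xi):=\int e^{\ii\xi v}p(v)\diff v$ for each $\xi$.

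For fixed $\Lambda_0$, dominated convergence shows that the integral in \eqref{eq:highlow} tends to $(2\pi)^{-1}\int\theta(\xi/\Lambda_0)\varphi(\xi)\diff\xi$ as $n\to\infty$ and $h\to0$ jointly. This limit is the convolution of $p$ with an approximate identity, evaluated at $0$, so it tends to $p(0)$ as $\Lambda_0\to\infty$. Choose first $\Lambda_0$ large, and then $h_0$ small and $C_0$ large. We obtain $A_n(h)\ge p(0)/2$ for $C_0\delta_n\le h\le h_0$ and large $n$. Finally,
\[
n^2hA_n(h)\le\|\psi\|_\infty\{2N(t+hJ)+n\},
\]
and $n=o(n^2\delta_n)$.
\end{proof}

\begin{lemma}\label{l:indep}
Let $X_1,\dots,X_n$ be independent, $J$ an interval, and $G$ a set of pairs $i<j$ with $|G|\gtrsim n^{4/3}$. Let $p>0$ satisfy $p|G|\gtrsim n^\gamma$ for a constant $\gamma>0$. Suppose that, for all $(i,j)\in G$,
\[
\Pr(S_{ij}\in J)\ge cp,\qquad\Pr(S_{ij}\in J\mid X_i)\le Cp,\qquad\Pr(S_{ij}\in J\mid X_j)\le Cp.
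\]
Then $\Pr(N(J)<c'p|G|)\lesssim n^{-2}$ for some constant $c'>0$.
\end{lemma}

\begin{proof}
We may assume $\gamma\le1/3$. Let $K:=\lceil2/\gamma\rceil$, and colour the nodes independently and uniformly with $K$ colours. The number of pairs of $G$ inside one colour class has mean $|G|/K^2$ and variance at most $2n|G|=o(|G|^2)$. Hence we can fix a colouring in which every class contains at least $|G|/(2K^2)$ pairs of $G$.

Let $Z_l$ count the pairs of $G$ inside class $l$ whose score lies in $J$. Then $\E Z_l\ge cp|G|/(2K^2)$. Disjoint pairs are independent, and two pairs with one common node are conditionally independent given its covariate. Thus $\Var Z_l\lesssim p|G|+np^2|G|$, and Chebyshev's inequality gives
\[
\Pr(Z_l<\E Z_l/2)\lesssim\frac1{p|G|}+\frac n{|G|}\lesssim n^{-\gamma}.
\]
The claim follows because $Z_1,\dots,Z_K$ are independent and $N(J)\ge\max_lZ_l$.
\end{proof}

\begin{lemma}\label{l:rational}
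Let $s$ be the inner product, and fix a query and $\mu$. There exist a design satisfying Condition~\ref{c:design}~(a) and $c_1>0$ such that
\begin{enumerate}
\item[(a)] every score either equals $t$ or satisfies $|S_{ij}-t|\ge c_1\delta_n$;
\item[(b)] $N(\{t\})\ge c_1n^2\delta_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H:=\lceil(An)^{1/(d+1)}\rceil$ and $r:=H^{-1-1/d}$, so that $r^{-d}=H^{d+1}$. The constant $A$ is chosen in the final step, and the constants in Steps A--D do not depend on it. Define
\[
V:=\{v=(a,q)\in\Z^d\times\Z:\ 1\le q\le H,\ z_v:=\sqrt t\,a/q\in\X\}.
\]
For $v=(a,q)$ and $v'=(a',q')$ in $V$,
\begin{equation}\label{eq:gap}
\ip{z_v}{z_{v'}}-t=t\,\frac{\ip a{a'}-qq'}{qq'}.
\end{equation}
Call $(v,v')$ a \emph{hit} if this number is zero. Otherwise its absolute value is at least $t/H^2$. We shall select the design from the points $z_v$ while keeping $\gtrsim H^{2d}$ hits.

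\medskip
\textit{Step A: There are many hits.} We may assume $x\ne x'$, since multiplying $x$ and dividing $x'$ by a number close to $1$ preserves $t$. Take disjoint closed cubes $B,B'\subset\X$ centred at $x,x'$. Take smaller concentric cubes $B_0,B_0'$ such that
\[
t/2\le\ip zy\le2t\quad\text{and}\quad ty/\ip zy\in B'\qquad(z\in B_0,\ y\in B_0').
\]
The cube $B'':=HB_0'/(2\sqrt t)$ has side at least $2\kappa H$ for a constant $\kappa\in(0,1)$. There are at least $cH^{d+1}$ vectors $v=(a,q)$ with $q\le\kappa H$ and $z_v\in B_0$. Fix one of them.

The cube $B''$ contains at least $(\kappa H/q)^d$ disjoint half-open cubes of side $q$. Each of these contains at least $q^{d-1}$ integer vectors $a'$ with $q\mid\ip a{a'}$. This gives at least $(\kappa H)^{d-1}$ vectors $a'$. For each of them, put $y:=2\sqrt t\,a'/H\in B_0'$ and
\[
q':=\frac{\ip a{a'}}q=\frac{H\ip{z_v}y}{2t}\in[H/4,H].
\]
Then $\sqrt t\,a'/q'=ty/\ip{z_v}y\in B'$, so $v'=(a',q')$ belongs to $V$ and $(v,v')$ is a hit. Hence there are at least $c_2H^{2d}$ hits with $z_v\in B$ and $z_{v'}\in B'$, for a constant $c_2>0$.

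\medskip
\textit{Step B: A small set of vectors carries few hits.} Let $D(v)$ be the number of $v'\in V$ for which $(v,v')$ is a hit, and let $q_0:=q/\gcd(a_1,\dots,a_d,q)$. Such a $v'$ is determined by $a'$, which lies in $[0,H/\sqrt t]^d$ and satisfies $q\mid\ip a{a'}$. This divisibility holds for exactly $q_0^{d-1}$ residue classes of $a'$ modulo $q_0$. Therefore $D(v)\le CH^d/q_0$. At most $C(H/q_0)q_0^d$ vectors in $V$ have a given value of $q_0$. As $d\ge2$,
\[
\sum_{v\in V}D(v)^{3/2}\le CH^{1+3d/2}\sum_{q_0\le H}q_0^{d-5/2}\le CH^{(5d-1)/2}.
\]
By H\"older's inequality,
\begin{equation}\label{eq:few}
\sum_{v\in W}D(v)\le C\varepsilon^{1/3}H^{2d}\qquad\text{for all }W\subset V\text{ with }|W|\le\varepsilon H^{d+1}.
\end{equation}

\medskip
\textit{Step C: A separated set with many hits.} We first count the pairs $(v,v')$ with $\|z_v-z_{v'}\|_\infty\le r$. They satisfy $|a_lq'-a_l'q|\le M_0:=rH^2/\sqrt t$ for each coordinate $l$. Fix $q,q'$, and let $j:=\gcd(q,q')$. The integer $a_lq'-a_l'q$ is a multiple of $j$, so it takes at most $2M_0/j+1$ values. Each value fixes $a_l$ modulo $q/j$, which leaves at most $Cj$ choices of $(a_l,a_l')$. The number of close pairs is therefore at most
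\[
C\sum_{q,q'\le H}\{M_0+\gcd(q,q')\}^d\le CH^2M_0^d+C\sum_{j\le H}(H/j)^2j^d\le CH^{d+1}.
\]

Tile $\R^d$ by half-open cubes of side $r$, called cells. By the last bound, at most $CH^{d+1}/K$ vectors $v$ have $z_v$ in a cell that holds more than $K$ vectors. By \eqref{eq:few}, we can fix $K$ so large that discarding them removes at most half of the hits of Step~A. From each remaining nonempty cell, choose one vector uniformly and independently. The two ends of a hit lie in different cells, so each remaining hit survives with probability at least $K^{-2}$. Fix a choice that keeps at least $c_2H^{2d}/(2K^2)$ hits.

For an integer $K_1\ge2$, divide the cells into $K_1^d$ classes according to their indices modulo $K_1$. Keep only the chosen points of one class in $B$ and those of one class in $B'$. Some pair of classes retains at least a fraction $K_1^{-2d}$ of the hits. The resulting set $Z_0$ is $(K_1-1)r$-separated and spans at least $c_2H^{2d}/(2K^2K_1^{2d})$ hits.

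\medskip
\textit{Step D: There are enough points everywhere.} Partition $\X$ into cubes $\Omega$ of side $\sigma:=1/\lceil\log n\rceil$, called blocks. Let $\Omega'$ be the cube concentric with $\Omega$ and of side $\sigma/2$. By Dirichlet's theorem on simultaneous approximation, for every $z$ there exist an integer $1\le q\le H$ and $a\in\Z^d$ with
\[
\|z-\sqrt t\,a/q\|_\infty\le\sqrt t\,H^{-1/d}/q.
\]
The points $z\in\Omega'$ for which this holds with some $q\le\kappa'H$ have total volume at most
\[
C\sum_{q\le\kappa'H}\frac{(\sigma q+1)^d}{q^dH}\le C\kappa'\sigma^d+\frac CH.
\]
This is below $|\Omega'|/2$ for a small constant $\kappa'$ and large $n$. Every other point of $\Omega'$ is within $Cr$ of some $z_v$, $v\in V$.

Extend $Z_0$ to a maximal $r$-separated subset $Z$ of $\{z_v:v\in V\}$. Since $r=o(\sigma)$, the balls of radius $(C+1)r$ around the points of $Z\cap\Omega$ cover half of $\Omega'$. Hence
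\[
|Z\cap\Omega|\ge c_3|\Omega|H^{d+1}\qquad\text{for every block }\Omega,
\]
where $c_3>0$ depends only on $d$ and $t$.

\medskip
\textit{Final step: Selecting the design.} Fix $A$ with $c_3A\ge2\max m$, so that $|Z\cap\Omega|\ge2n\mu(\Omega)$. Next, since $|Z_0\cap\Omega|\le CK_1^{-d}|\Omega|H^{d+1}$ and $\min m>0$, we can fix $K_1$ so that $|Z_0\cap\Omega|\le n\mu(\Omega)/4$ for all blocks.

Cut each block into equal cubes of side between $K_2r$ and $2K_2r$. Within each such cube, group the points of $Z$ into couples, discarding at most one point. At most $K_2^{-d}|\Omega|H^{d+1}$ points are discarded from $\Omega$. Fix $K_2$ so large that each block retains at least $3n\mu(\Omega)/4$ couples and, by \eqref{eq:few}, that $Z_0$ retains at least half of the hits guaranteed in Step~C.

Choose integers $n_\Omega$ with sum $\lfloor n/2\rfloor$ and $|n_\Omega-\lfloor n/2\rfloor\mu(\Omega)|\le1$. In each block select $n_\Omega$ couples, including all those that contain a point of $Z_0$. If $n$ is odd, add one point of $\X$ at distance $r/2$ from a selected point in the block containing the origin. All scores of this extra point are $O(\sigma)$, and so they are far from $t$.

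The resulting $n$ points have nearest-neighbour distances between $r/2$ and $2\sqrt dK_2r$, and $r\asymp n^{-1/d}$. Their empirical distribution converges to $\mu$ by the choice of the $n_\Omega$. Claims (a) and (b) follow from \eqref{eq:gap}, $H^{-2}\asymp\delta_n$ and $H^{2d}\asymp n^2\delta_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:smoother}}

\subsubsection*{Step 1: The fixed design}
Lemma~\ref{l:fixed}~(b) gives $N(J_l)\ge cn^2h$ for each of the $2k+1$ intervals. Lemma~\ref{l:poly} then yields the claim.

\subsubsection*{Step 2: The random design}
Cover $\Sigma$ by finitely many open boxes, on each of which some partial derivative $\partial s/\partial z_l'$ is bounded away from zero. Integrating first in that variable gives, for $h\le h_0$,
\begin{equation}\label{eq:cond}
\sup_{z\in\X}\Pr(|s(z,X_1)-t|\le h)\le Ch.
\end{equation}
The density $p$ in the proof of Lemma~\ref{l:fixed}~(b) is continuous and positive at $0$, so $\Pr(S_{12}\in J_l)\ge ch$ for each $l$. Apply Lemma~\ref{l:indep} to the set of all pairs, with $h$ in place of $p$. This is possible because $n^2h\ge n^{4\beta/(2\beta+1)}$. We get $\min_lN(J_l)\ge cn^2h$ outside an event of probability $O(n^{-2})$. Lemma~\ref{l:poly} applies outside that event, and on it the squared error is at most $4L^2$. \qed

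\subsection{Proof of Theorem~\ref{t:range}}

In the random design, Theorem~\ref{t:smoother} with $h=h_n$ gives $R_n(t)\lesssim h_n^{2\beta}=n^{-4\beta/(2\beta+1)}$. By \eqref{eq:cond},
\[
h_n^{2\beta}\,\E N([t-h_n,t+h_n])\le Cn^2h_n^{2\beta+1}=C,
\]
and Lemma~\ref{l:two}~(b) gives the matching lower bound.

In a fixed design, take $h=\max\{h_n,C_0\delta_n\}$. Then $(n^2h)^{-1}\le h^{2\beta}$, so Theorem~\ref{t:smoother} gives
\[
R_n(t)\lesssim\max\{n^{-4\beta/(2\beta+1)},\,n^{-4\beta/(d+1)}\}.
\]
For the lower bound, let $w:=\min\{h_n,(n^2\delta_n)^{-1/(2\beta)}\}$. By Lemma~\ref{l:fixed}~(a), $w^{2\beta}N([t-w,t+w])\le C$. Lemma~\ref{l:two}~(b) then gives
\[
R_n(t)\gtrsim\min\{n^{-4\beta/(2\beta+1)},\,n^{-2d/(d+1)}\}.
\]
In both displays the first entry is the extremum if $\beta\ge d/2$, and the second entry is the extremum otherwise. \qed

\subsection{Proof of Theorem~\ref{t:sharp}}\label{s:sharp}

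\subsubsection*{Step 1: The design}
Define $\eta=\eta_n\in(0,1]$ by $\gamma_n=\delta_n^{2\beta}\eta^{2\min\{\beta,1\}}$. Put $w:=c_1\delta_n/2$ and $t_0:=t-w\eta/2$. Multiply the covariates of Lemma~\ref{l:rational} by $\sqrt{t_0/t}$. This factor is at most $1$ and tends to $1$, so Condition~\ref{c:design}~(a) still holds. For the new design,
\begin{equation}\label{eq:shift}
N(\{t_0\})\ge c_1n^2\delta_n,\qquad\text{and no score satisfies }0<|S_{ij}-t_0|<w.
\end{equation}

\subsubsection*{Step 2: The lower bound}
By \eqref{eq:shift}, no score lies within $w\eta/4$ of $t$. For $\beta\le1$, Lemma~\ref{l:two}~(b) therefore gives $R_n(t)\gtrsim(w\eta)^{2\beta}\asymp\gamma_n$. For $\beta>1$, consider
\[
g_1(u):=c\,w^{\beta-1}(u-t_0)\,\phi\Big(\frac{u-t_0}w\Big).
\]
This function belongs to $\G(\beta,L)$ for small $c$, vanishes at every score, and has $g_1(t)=cw^\beta\eta/2$. Lemma~\ref{l:two}~(a) gives $R_n(t)\gtrsim\gamma_n$.

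\subsubsection*{Step 3: The upper bound}
Let $\overline Y$ be the average of the outcomes whose score is $t_0$. Take $h=C_0\delta_n$, with $C_0\ge c_1$ so large that Lemma~\ref{l:fixed}~(b) gives $\min_lN(J_l)\gtrsim n^2\delta_n$. Consider the estimator
\[
\widetilde f:=\overline Y+\widehat P_h(t)-\widehat P_h(t_0).
\]
By \eqref{eq:shift} and Lemma~\ref{l:poly}, each of its three terms has variance $\lesssim(n^2\delta_n)^{-1}=n^{-2d/(d+1)}\le\gamma_n$. Let $T$ be the Taylor polynomial of $g$ at $t_0$. Since $T(t_0)=g(t_0)$,
\[
\E\widetilde f-g(t)=\{(\overline P-T)(t)-(\overline P-T)(t_0)\}-\{g(t)-T(t)\}.
\]
Lemma~\ref{l:poly} now gives
\[
|\E\widetilde f-g(t)|\lesssim h^{\beta-1}|t-t_0|+|t-t_0|^\beta\lesssim\delta_n^\beta(\eta+\eta^\beta)\lesssim\gamma_n^{1/2}.
\]
Hence $R_n(t)\lesssim\gamma_n$. \qed

\medskip
We also justify the remark on a dense set of queries. Let $t'=(j/j')t\in(0,d)$, with $j,j'$ positive integers. As in \eqref{eq:gap}, each score of the design in Lemma~\ref{l:rational} either equals $t'$ or differs from it by at least $t/(j'H^2)$. Multiply all covariates by $(1-\delta_n/\log n)^{1/2}$. For large $n$, every score is then at least $t'\delta_n/\log n$ away from $t'$. By Lemma~\ref{l:two}~(b), this one design has $R_n(t')\gtrsim(\delta_n/\log n)^{2\beta}$ for every such $t'$.

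\subsection{Proof of Theorem~\ref{t:grid}}

\subsubsection*{Step 1: The lower bound}
We have $\int_\R N([t-h_n,t+h_n])\diff t\le n^2h_n$. By Markov's inequality, the integrand is at most $2n^2h_n/|I|$ on at least half of $I$. There, Lemma~\ref{l:two}~(b) gives $R_n(t)\ge ch_n^{2\beta}$.

All scores lie in $M^{-2}\Z$. For large $n$, the points at distance more than $M^{-2}/4$ from this lattice make up at least a third of $I$. There, Lemma~\ref{l:two}~(b) gives $R_n(t)\ge cM^{-4\beta}\asymp n^{-4\beta/d}$. Take as $I_n$ the set that belongs to the larger of the two bounds.

Any prescribed $t>0$ can also be placed midway between two lattice values, by shrinking the grid by a factor $1-O(M^{-2})$. This gives the lower bound $(d-1)/2$ on the thresholds mentioned in the conclusion.

\subsubsection*{Step 2: The upper bound}
Choose $\kappa>0$ with $I\subset[2\kappa,1-2\kappa]$. We claim that
\begin{equation}\label{eq:rep}
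N(\{j/M^2\})\ge cM^{2d-2}\qquad\text{for all odd }j\in[\kappa M^2,(1-\kappa)M^2].
\end{equation}
Given this, every interval $J\subset[\kappa,1-\kappa]$ with $|J|\ge4M^{-2}$ has $N(J)\ge cn^2|J|$. Lemma~\ref{l:poly} with $h=\max\{h_n,2(2k+1)M^{-2}\}$ then proves the upper bound, uniformly over $t\in I$.

For the inner product, we count $a,a'\in\{0,\dots,M\}^d$ with $\ip a{a'}=j$. Choose $a_1\in[(1-\kappa)M,M]$ and $a_2,\dots,a_d\in[1,\kappa M/d]$ with $\gcd(a_1,a_2)=1$. Coprime pairs have density $6/\pi^2$ in a dilated rectangle, so there are at least $cM^d$ choices. Choose $a_3',\dots,a_d'$ freely. There is $a_2'\in\{0,\dots,a_1-1\}$ such that $a_1$ divides $j-\sum_{l\ge2}a_la_l'$. This integer lies in $[0,(1-\kappa)M^2]$, so the quotient $a_1'$ lies in $[0,M]$. We obtain at least $cM^{2d-2}$ solutions, of which at most $(M+1)^{d-1}$ have $a=a'$. This proves \eqref{eq:rep}.

For the squared distance with $d\ge4$, choose even integers $b_5,\dots,b_d$ whose squares sum to at most $j/2$. There are at least $cM^{d-4}$ choices. By Jacobi's formula, an odd number $j'>0$ is a sum of four squares in $8\sum_{l\mid j'}l\ge8j'$ ways. Hence at least $cM^{d-2}$ vectors $b\in\Z^d$ have $\|b\|^2=j$. Each has $\|b\|_\infty\le\sqrt{1-\kappa}\,M$, and so it is the difference of at least $cM^d$ pairs in $\{0,\dots,M\}^d$. This proves \eqref{eq:rep}. \qed

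\subsection{Proof of Theorem~\ref{t:jitter}}

Write $s_{ij}:=s(x_i,x_j)$. Since $s$ is smooth, $|S_{ij}-s_{ij}|\le C_2\epsilon_n$ for a constant $C_2$. For part (b), use the design in Step~1 of Supplement~\ref{s:sharp} with $\eta=1$. It has $|s_{ij}-t|\ge w/2$ for all pairs. If $C_2\epsilon_n\le w/4$, then $|S_{ij}-t|\ge w/4$ for all pairs, and Lemma~\ref{l:two}~(b) gives the claim.

For part (a), put $\kappa:=\lambda^2/16$ with $\lambda$ from \eqref{eq:V}. Take $C_1$ so large that Lemma~\ref{l:fixed}~(b) applies to $\{x_i\}$ with $J=[-1,1]$ and $h=\kappa\epsilon_n$. For each $n$ we distinguish two cases.

\subsubsection*{Case 1: $h_n>\kappa\epsilon_n$}
Take $h=Ah_n$ with a large constant $A$. Then $h$ is a large multiple of both $\delta_n$ and $\epsilon_n$. By Lemma~\ref{l:fixed}~(b), the middle third of each $J_l$ contains at least $cn^2h$ of the $s_{ij}$, and the corresponding $S_{ij}$ stay in $J_l$. Lemma~\ref{l:poly} gives $R_n(t)\lesssim h_n^{2\beta}$. By Lemma~\ref{l:fixed}~(a),
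\[
N([t-h_n,t+h_n])\lesssim n^2(h_n+C_2\epsilon_n+\delta_n)\lesssim n^2h_n,
\]
and Lemma~\ref{l:two}~(b) gives the matching lower bound.

\subsubsection*{Case 2: $h_n\le\kappa\epsilon_n$}
Take $h=h_n$. Only pairs with $|s_{ij}-t|\le(C_2+1)\epsilon_n$ can have $|S_{ij}-t|\le h$. By Lemma~\ref{l:fixed}~(a), there are $O(n^2\epsilon_n)$ of them. For such a pair, let $e$ be the unit vector in the direction of $\nabla_{z'}s(x_i,x_j)$. Since $\epsilon_n\to0$, the product of the $\epsilon_n$-balls around $x_i$ and $x_j$ lies in $\mathcal V$, and on it
\[
\lambda/2\le\ip e{\nabla_{z'}s}\le1/\lambda .
\]
Integrating first along $e$ gives $\Pr(|S_{ij}-t|\le h\mid X_i)\le Ch/\epsilon_n$. By symmetry, the same bound holds given $X_j$. Thus $\E N([t-h,t+h])\lesssim n^2h$, and Lemma~\ref{l:two}~(b) gives the lower bound.

For the upper bound, let $G$ be the set of pairs with $|s_{ij}-t|\le\kappa\epsilon_n$. By Lemma~\ref{l:fixed}~(b), $|G|\gtrsim n^2\epsilon_n\gtrsim n^{4/3}$. Fix $(i,j)\in G$ and write $U_j=\zeta e+U_j^\perp$, with $U_j^\perp$ orthogonal to $e$. With probability at least $c$, both $\|U_i\|\le\kappa$ and $\|U_j^\perp\|\le\kappa$. Given such values, $\zeta$ is uniform on a symmetric interval between $[-1/2,1/2]$ and $[-1,1]$. At $\zeta=0$ we have $|S_{ij}-t|\le(\kappa+2\kappa/\lambda)\epsilon_n$. The score increases in $\zeta$ at a rate between $\lambda\epsilon_n/2$ and $\epsilon_n/\lambda$. Since $2\kappa+2\kappa/\lambda\le\lambda/4$, it passes through all of $[t-h,t+h]$. Hence $\Pr(S_{ij}\in J_l)\ge ch/\epsilon_n$ for each $l$.

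Lemma~\ref{l:indep} with $p=h/\epsilon_n$ now gives $\min_lN(J_l)\ge cn^2h$ outside an event of probability $O(n^{-2})$. Lemma~\ref{l:poly} and the truncation of the estimate yield $R_n(t)\lesssim h_n^{2\beta}$, which completes the proof. \qed

\end{document}
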